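\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bO}{\mathcal{O}}

\title{A Short Proof of the $\bO(\frac{\sqrt d}{K^{1/4}})$ Convergence Rate of AdamW\\ Measured by $\ell_1$ Norm}
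\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Dong, and Lin proved that $K$ steps of AdamW in dimension $d$ achieve $\frac1K\sum_{k=1}^K\E[\|\nabla f(\x^k)\|_1]\le\bO(\frac{\sqrt dC}{K^{1/4}})$ under smoothness and bounded noise variance, where $C$ is the constant in the optimal rate of SGD. We give a short proof of their theorem, with identical hypotheses and smaller numerical constants. With their learning rate, the true gradient can move only by the order of the noise level during the time that AdamW remembers it. The triangle inequality therefore bounds the average denominator of AdamW by the average gradient magnitude plus a multiple of the noise level, and the theorem reduces to one linear inequality. No surrogate second moment, self-bounding recursion, or auxiliary potential is needed. The same proof covers NAdamW.
\end{abstract}

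\section{Introduction}

AdamW \citep{adamw} combines the adaptive step of Adam \citep{adam} with a weight decay that acts directly on the parameters. It is the usual choice for training large neural networks. Algorithm \ref{alg} states it together with its double-momentum variant NAdamW \citep{dozat}.

\citet{xie} showed that a limit of deterministic AdamW must be a KKT point for minimizing $f$ over the box $\|\x\|_\infty\le\frac1\lambda$, where $\lambda$ is the weight-decay parameter. \citet{ldl} then obtained a rate in the stochastic nonconvex setting. For small enough $\lambda$, the iterates stay inside this box and the average $\ell_1$ norm of the gradient is $\bO(\sqrt d/K^{1/4})$. Their result does not assume bounded gradients. Apart from the choice of norm and the factor $\sqrt d$, it has the form of the lower bound of \citet{arjevani}.

The main difficulty is the random denominator $\sqrt{\bv^k+\varepsilon}$. The known proof replaces it by a larger surrogate, and bounds the surrogate recursively by a sum of squared gradients divided by the surrogate itself. This self-bounding estimate is used once to control the weight decay and once more to recover the $\ell_1$ norm. We show that the theorem can be proved without it.

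\begin{algorithm}[H]
\caption{AdamW ($\tau=1$) and NAdamW ($\theta\le\tau\le1$), as analyzed by \citet{ldl}}
\label{alg}
\begin{algorithmic}
\STATE Input: $\x^1$ and $\eta,\theta,\beta,\tau,\lambda,\varepsilon$. Set $\m^0=\bv^0=0$.
\FOR{$k=1,\dots,K$}
\STATE Draw a stochastic gradient $\g^k$ at $\x^k$
\STATE $\m^k=\theta\m^{k-1}+(1-\theta)\g^k$
\STATE $\bv^k=\beta\bv^{k-1}+(1-\beta)(\g^k)^2$
\STATE $\widetilde\m^k=\tau\m^k+(1-\tau)\g^k$
\STATE $\x^{k+1}=(1-\lambda\eta)\x^k-\eta\,\widetilde\m^k/\sqrt{\bv^k+\varepsilon}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Contribution}

We give a self-contained proof of Theorems 1 and 2 of \citet{ldl}, for their whole range of parameters and under the weaker variance assumption of their extended version. The constants $10$, $66$, and $76$ in their statements become $8$, $12$, and $20$.

The simplification comes from the estimate
\begin{equation}\label{idea}
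\E\left[\big\|\sqrt{\bv^k+\varepsilon}\big\|_1\right]\le\E\left[\|\nabla f(\x^k)\|_1\right]+\bO(d\sqrt\varepsilon),
\end{equation}
which follows from the boundedness of the steps and the triangle inequality. It bounds the denominator by the very quantity that the theorem is about. The cost of weight decay is also a multiple of that quantity, so both become terms of a single linear inequality. The other ingredients are standard. We credit them in Section \ref{sec:lit} and prove them in Section \ref{sec:proof}.

\subsection{Notation and Assumptions}

Products, quotients, squares, square roots, absolute values, and inequalities of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. Let $\F_k$ be the sigma field generated by $\g^1,\dots,\g^k$. Let $f^*$ be a lower bound of $f:\R^d\to\R$, and write $\Delta=f(\x^1)-f^*>0$. For random vectors $\mathbf a^1,\dots,\mathbf a^K$, define
\[
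\av[\mathbf a]=\frac1{Kd}\sum_{k=1}^K\sum_{i=1}^d\E[\mathbf a_i^k].
\]
This is an expectation in which $k$ and $i$ are also drawn uniformly, so Jensen's inequality applies to it. The assumptions are those of \citet{ldl}.

\begin{assumption}
$\|\nabla f(\y)-\nabla f(\x)\|\le L\|\y-\x\|$ for all $\x,\y$.
\end{assumption}
\begin{assumption}
$\E[\g^k\mid\F_{k-1}]=\nabla f(\x^k)$ for all $k$.
\end{assumption}
\begin{assumption}
$\E[\|\g^k-\nabla f(\x^k)\|^2\mid\F_{k-1}]\le\sigma^2$ for all $k$.
\end{assumption}

We use two textbook consequences of Assumption 1:
\begin{equation}\label{smooth}
f(\y)\le f(\x)+\langle\nabla f(\x),\y-\x\rangle+\frac L2\|\y-\x\|^2,\qquad\|\nabla f(\x^1)\|^2\le2L\Delta.
\end{equation}
The second follows from the first with $\x=\x^1$ and $\y=\x^1-\frac1L\nabla f(\x^1)$.

\section{Convergence Rate of AdamW}

The following is Theorem 1 of \citet{ldl} with smaller constants.

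\begin{theorem}\label{thm1}
Under Assumptions 1--3, fix $\gamma\in(0,1]$ and put $\hat\sigma^2=\max\{\sigma^2,\frac{L\Delta}{K\gamma^2}\}$. Run AdamW with
\begin{gather}
1-\theta=\sqrt{\frac{L\Delta}{K\hat\sigma^2}},\qquad\eta=\sqrt{\frac{\Delta}{4KdL}},\qquad\varepsilon=\frac{\hat\sigma^2}{d},\label{set1}\\
\theta\le\beta\le\sqrt\theta,\qquad0\le\lambda\le\frac{\sqrt d}{10K^{3/4}}\sqrt[4]{\frac{L^3}{\hat\sigma^2\Delta}},\qquad\|\x^1\|_\infty\le\frac58\sqrt{\frac{K\Delta}{dL}}.\label{set2}
\end{gather}
Then $\lambda\|\x^k\|_\infty<1$ for $k=1,\dots,K$ on every sample path, and
\begin{equation}\label{rate}
\frac1K\sum_{k=1}^K\E\left[\|\nabla f(\x^k)\|_1\right]\le\frac{8\sqrt d}{K^{1/4}}\sqrt[4]{\hat\sigma^2L\Delta}+12\sqrt{\frac{dL\Delta}{K}}.
\end{equation}
In the small-noise case $\sigma^2\le\frac{L\Delta}{K\gamma^2}$, where $1-\theta=\gamma$, the left side is at most $20\sqrt{\frac{dL\Delta}{K\gamma}}$.
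\end{theorem}

\subsection{Gradient Drift Within the Memory of AdamW}

The reason to expect (\ref{idea}) is that the settings (\ref{set1}) satisfy
\[
L\cdot\eta\sqrt d\cdot\frac1{1-\theta}=\frac{\hat\sigma}2.
\]
A step of AdamW has length $\bO(\eta\sqrt d)$, and $\bv^k$ averages over about $\frac1{1-\beta}\le\frac2{1-\theta}$ steps. Over this window the true gradient changes by $\bO(\hat\sigma)$, however large it is. Thus the stochastic gradients stored in $\bv^k$ differ from the current true gradient by $\bO(\hat\sigma)$ in root mean square. Lemma \ref{lem:den} makes this precise.

\section{Extension to NAdamW}

The second momentum adds two applications of convexity to the argument. We therefore prove the next statement, which contains Theorem \ref{thm1} as the case $\tau=1$.

\begin{theorem}\label{thm2}
Under the hypotheses of Theorem \ref{thm1}, all its conclusions hold for NAdamW with any $\tau\in[\theta,1]$.
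\end{theorem}

Without weight decay, \citet[Corollaries 1--3]{ldl} remove the conditions on $\beta$ and $\x^1$. For completeness we recover this supplement too, with $16$ in place of their constant $32$.

\begin{corollary}\label{cor}
Under Assumptions 1--3 and the settings (\ref{set1}), let $\lambda=0$, $\tau\in[\theta,1]$, and $\beta\in[0,1]$, and let $\x^1$ be arbitrary. Then
\[
\frac1K\sum_{k=1}^K\E\left[\|\nabla f(\x^k)\|_1\right]\le\frac{7\sqrt d}{K^{1/4}}\sqrt[4]{\hat\sigma^2L\Delta}+16\sqrt{\frac{dL\Delta}{K}}.
\]
\end{corollary}

\section{Literature Comparisons}\label{sec:lit}

\subsection{AdamW: Comparison with Li, Dong, and Lin}

The theorems and the parameter settings are due to \citet{ldl}. We keep three standard ideas that they also use. The first is that the ratio $|\m^k|/\sqrt{\bv^k}$ is bounded, which confines the iterates; see also \citet{xie} and \citet{vaswani}. The second is to complete the square in the descent inequality. The third is the recursion for the momentum error, whose drift term is paid for by the resulting negative square. The last two appear, for example, in \citet{guo}.

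We dispense with their Lemma 4, the self-bounding estimate adapted from \citet{rmsprop}, and with the steps built around it. The table lists the differences.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.15\linewidth}p{0.44\linewidth}p{0.31\linewidth}}
\hline
Task & \citet{ldl} & This paper\\
\hline
Denominator & Two auxiliary sequences, and a recursion for the difference of their square roots & The triangle inequality\\
Weight decay & Charged to the denominator and absorbed through their Lemma 4 & $|\langle\nabla f,\lambda\x\rangle|\le\lambda\|\x\|_\infty\|\nabla f\|_1$\\
$\ell_1$ norm & A weighted squared-gradient bound, then H\"older's inequality and their Lemma 4 again & Obtained directly from one entrywise inequality\\
Momentum & Two recursions and a three-term potential & One recursion, summed\\
Iterates & A contraction and estimates of $(1-\eta\lambda)^k$ & Adding up the step lengths\\
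\hline
\end{tabular}
\end{center}

\subsection{Adam and SOAP: Comparison with Later Analyses}

The analysis of SOAP by \citet{soap} retains the potential, the surrogate, and the self-bounding estimate. \citet{kimfan} study Adam with a coordinatewise $\varepsilon$ under heavy-tailed noise. They use a weighted triangle inequality to separate the noise from the past gradients in $\sqrt{\bv^k}$, as we do. They then treat the past gradients by a self-bounding estimate, whereas we compare them with the current gradient. \citet{peng} give a simple analysis of Adam as a sign method. Their rates depend on an assumed positive lower bound for the normalized updates or their expectations, so they do not imply Theorem \ref{thm1}. None of these three results includes weight decay.

\subsection{Adam: Comparison with Earlier Uses of Bounded Steps}

The idea that bounded steps keep recent gradients close to the current one is not new. \citet{shi} and \citet{zhang} use it for finite sums, and \citet{crawshaw} use it for a generalized SignSGD with almost surely bounded noise. Those arguments treat coordinates with large and small gradients separately. Our observation is that, under (\ref{set1}) and (\ref{set2}), the additive bound (\ref{idea}) is already enough. It holds in expectation under bounded variance and requires no case distinction.

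\section{Proof of Theorem \ref{thm2}}\label{sec:proof}

We first choose units. Replace $f$, $\g^k$, and $\varepsilon$ by $f/\sqrt\varepsilon$, $\g^k/\sqrt\varepsilon$, and $1$. This divides $L$, $\Delta$, $\sigma$, $\hat\sigma$, and both sides of (\ref{rate}) by $\sqrt\varepsilon$, and it preserves the iterates and the conditions (\ref{set1}) and (\ref{set2}). So we may assume $\varepsilon=1$, that is, $\hat\sigma^2=d$.

Put $\alpha=1-\theta\in(0,1]$. The settings (\ref{set1}) and $\tau\ge\theta$ give
\begin{equation}\label{n1}
\sigma^2\le d,\qquad L\Delta=\alpha^2Kd,\qquad L\eta=\frac\alpha2,\qquad\frac{\Delta}{\eta Kd}=2\alpha,\qquad1-\tau\le\alpha,
\end{equation}
and the settings (\ref{set2}) give
\begin{equation}\label{n2}
\theta\le\beta,\qquad\alpha\le1-\beta^2\le2(1-\beta),\qquad\lambda\eta K\le\frac{\sqrt\alpha}{20},\qquad\|\x^1\|_\infty\le\frac54\eta K.
\end{equation}
Write
\[
\G^k=\nabla f(\x^k),\qquad\bxi^k=\g^k-\G^k,\qquad\h^k=\sqrt{\bv^k+1},\qquad\bu^k=\frac{\widetilde\m^k}{\h^k},\qquad\p^k=\bu^k+\lambda\x^k.
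\]
Then $\x^{k+1}=\x^k-\eta\p^k$, so smoothness gives
\begin{equation}\label{drift}
\|\G^{k+1}-\G^k\|\le\frac\alpha2\|\p^k\|.
\end{equation}
Since $\h^k\ge1$ and $\nabla f$ is Lipschitz, induction on $k$ shows that all these vectors are square integrable. Hence every expectation below is finite. After division by $d$, the claim (\ref{rate}) reads
\[
A:=\av[|\G|]\le8\sqrt\alpha+12\alpha.
\]

\begin{proof}[Proof of Theorem \ref{thm2}]
Lemmas \ref{lem:step}, \ref{lem:den}, and \ref{lem:mom} in Section \ref{sec:lemmas} give, respectively,
\begin{equation}\label{three}
\lambda\|\x^k\|_\infty\le\frac{\sqrt\alpha}6,\qquad\av[\h]\le A+5.1,\qquad\av[(\widetilde\m-\G)^2]\le4\alpha+\frac{\theta^2}4\av[\p^2].
\end{equation}
The first bound proves $\lambda\|\x^k\|_\infty<1$.

\medskip
\noindent\textbf{(1). An Entrywise Inequality.}
By the AM--GM inequality, $\widetilde\m=\h\bu$, and $\h\ge1$, at every iteration
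\begin{equation}\label{point}
2\sqrt\alpha\,|\G|-\alpha\h\le\frac{\G^2}{\h}=2\G\bu-\h\bu^2+\frac{(\widetilde\m-\G)^2}{\h}\le2\G\bu-\bu^2+(\widetilde\m-\G)^2.
\end{equation}

\noindent\textbf{(2). Summing the Descent Inequality.}
By (\ref{smooth}), $\eta\langle\G^k,\p^k\rangle\le f(\x^k)-f(\x^{k+1})+\frac{L\eta^2}2\|\p^k\|^2$. Sum over $k$, take expectations, and divide by $\eta Kd$. By (\ref{n1}), this gives $\av[\G\p]\le2\alpha+\frac\alpha4\av[\p^2]$. Since $\G\bu=\G\p-\lambda\G\x\le\G\p+\frac{\sqrt\alpha}6|\G|$, we obtain
\begin{equation}\label{descent}
2\av[\G\bu]\le4\alpha+\frac\alpha2\av[\p^2]+\frac{\sqrt\alpha}3A.
\end{equation}

\noindent\textbf{(3). Solving a Linear Inequality.}
Apply $\av$ to (\ref{point}) and insert (\ref{three}) and (\ref{descent}):
\[
2\sqrt\alpha A-\alpha(A+5.1)\le8\alpha+\frac{\sqrt\alpha}3A+\left(\frac\alpha2+\frac{\theta^2}4\right)\av[\p^2]-\av[\bu^2].
\]
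The last two terms total at most $\frac\alpha{36}$, because $\frac\alpha2+\frac{\theta^2}4\le\frac{\alpha+\theta}2=\frac12$ and $\frac12\p^2\le\bu^2+(\lambda\x)^2$. As $3\,(8+5.1+\frac1{36})<40$, multiplying by $3/\sqrt\alpha$ and rearranging gives
\begin{equation}\label{linear}
5A\le40\sqrt\alpha+3\sqrt\alpha\,A.
\end{equation}
Since $\alpha\le1$, this implies $A\le20\sqrt\alpha$. Substituting that bound into the right side of (\ref{linear}) yields $A\le8\sqrt\alpha+12\alpha$.

In the small-noise case $\alpha=\gamma$, so $dA\le20d\sqrt\gamma=20\sqrt{\frac{dL\Delta}{K\gamma}}$ by (\ref{n1}).
\end{proof}

\begin{remark}[Placement of $\varepsilon$]
The proof and its three lemmas use the form of the denominator only through $\max\{1,\sqrt{\bv^k}\}\le\h^k\le1+\sqrt{\bv^k}$. Theorems \ref{thm1} and \ref{thm2} therefore hold, with the same constants, for the denominator $\sqrt{\bv^k}+\sqrt\varepsilon$ as well.
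\end{remark}

\subsection{Supporting Lemmas}\label{sec:lemmas}

We keep Assumptions 1--3 and the normalized notation above. The first lemma is deterministic.

\begin{lemma}\label{lem:step}
Under (\ref{n1}) and (\ref{n2}), $\lambda\|\x^k\|_\infty\le\frac{\sqrt\alpha}6$ and $\|\p^k\|_\infty\le\frac{13}6$ for all $k\le K$.
\end{lemma}
\begin{proof}
By convexity of the square,
\[
(\m^k)^2\le\theta(\m^{k-1})^2+\alpha(\g^k)^2\le\beta(\m^{k-1})^2+2(1-\beta)(\g^k)^2,
\]
so $(\m^k)^2\le2\bv^k$ by induction. Also $\alpha(\g^k)^2\le2(1-\beta)(\g^k)^2\le2\bv^k$. By convexity again, $(\widetilde\m^k)^2\le(\m^k)^2+\alpha(\g^k)^2\le4\bv^k$, and hence $\|\bu^k\|_\infty\le2$.

Since $0\le\lambda\eta\le1$, each step increases $\|\x^k\|_\infty$ by at most $2\eta$. Therefore
\[
\lambda\|\x^k\|_\infty\le\left(\frac54+2\right)\lambda\eta K\le\frac{13}{80}\sqrt\alpha\le\frac{\sqrt\alpha}6,\qquad\|\p^k\|_\infty\le2+\frac16.\qedhere
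\]
\end{proof}

The second lemma is the averaged form of (\ref{idea}).

\begin{lemma}\label{lem:den}
Under (\ref{n1}) and (\ref{n2}), $\av[\h]\le A+5.1$.
\end{lemma}
\begin{proof}
We have $\bv^k=\sum_{j=0}^{k-1}w_j(\g^{k-j})^2$, where the geometric weights $w_j=(1-\beta)\beta^j$ satisfy
\[
\sum_{j\ge0}w_j=1,\qquad\sum_{j\ge0}j^2w_j=\frac{\beta(1+\beta)}{(1-\beta)^2}\le\frac8{\alpha^2}.
\]
Split $\g^{k-j}=\G^k+\bxi^{k-j}+(\G^{k-j}-\G^k)$ into the current gradient, noise, and drift. In each coordinate, the triangle inequality for the $w$-weighted Euclidean norm gives
\[
\sqrt{\bv^k}\le|\G^k|+\sqrt{\N^k}+\sqrt{\D^k},\qquad\N^k=\sum_{j=0}^{k-1}w_j(\bxi^{k-j})^2,\quad\D^k=\sum_{j=0}^{k-1}w_j(\G^{k-j}-\G^k)^2.
\]
Since $\sigma^2\le d$, we have $\av[\N]\le1$. By (\ref{drift}) and Lemma \ref{lem:step}, $\|\G^{k-j}-\G^k\|\le\frac{13}{12}j\alpha\sqrt d$, so $\av[\D]\le8(\frac{13}{12})^2<3.1^2$. Now $\h\le1+\sqrt{\bv}$ and Jensen's inequality give $\av[\h]\le1+A+1+3.1$.
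\end{proof}

The third lemma is the usual momentum estimate. It does not involve the conditions (\ref{n2}).

\begin{lemma}\label{lem:mom}
Under (\ref{n1}), $\av[(\widetilde\m-\G)^2]\le4\alpha+\frac{\theta^2}4\av[\p^2]$.
\end{lemma}
\begin{proof}
Let $\e^k=\m^k-\G^k=\theta(\m^{k-1}-\G^k)+\alpha\bxi^k$. The first summand is $\F_{k-1}$-measurable and the second has conditional mean zero, so
\[
\E\|\e^k\|^2\le\E\|\theta(\m^{k-1}-\G^k)\|^2+\alpha^2d.
\]
For $k=1$, the first term on the right is at most $\|\G^1\|^2\le2L\Delta=2\alpha^2Kd$. For $k\ge2$, convexity and (\ref{drift}) give
\[
\|\theta(\m^{k-1}-\G^k)\|^2=\left\|\theta\e^{k-1}+\alpha\cdot\frac\theta\alpha(\G^{k-1}-\G^k)\right\|^2\le\theta\|\e^{k-1}\|^2+\frac{\alpha\theta^2}4\|\p^{k-1}\|^2.
\]
Summing over $k$ and dividing by $Kd$, we get $\av[\e^2]\le\theta\av[\e^2]+\frac{\alpha\theta^2}4\av[\p^2]+3\alpha^2$. Hence $\av[\e^2]\le3\alpha+\frac{\theta^2}4\av[\p^2]$. Finally, $\widetilde\m-\G=\tau\e+(1-\tau)\bxi$, so $(\widetilde\m-\G)^2\le\e^2+\alpha\bxi^2$ by convexity, and $\av[\bxi^2]\le1$.
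\end{proof}

\subsection{Proof of Corollary \ref{cor}}

When $\beta$ is not tied to $\theta$, Lemmas \ref{lem:step} and \ref{lem:den} are unavailable. For this supplement only, we use a short form of the self-bounding idea of \citet{rmsprop,ldl}.

\begin{proof}
Normalize as before. Here $\p=\bu$, and (\ref{descent}) holds without its last term. Together with (\ref{point}) and Lemma \ref{lem:mom}, it gives $\av[\G^2/\h]\le8\alpha$. With $\h^0=1$ we have $\h^k\ge\sqrt\beta\,\h^{k-1}$, and so
\[
\frac{\bv^k}{\h^k}\le\sqrt\beta\,\frac{\bv^{k-1}}{\h^{k-1}}+(1-\beta)\frac{(\g^k)^2}{\h^k}.
\]
For $\beta<1$, summing over $k$ and using $1-\beta\le2(1-\sqrt\beta)$ gives $\av[\bv/\h]\le2\av[\g^2/\h]$. This also holds for $\beta=1$, where $\bv=0$. Since $\h\le1+\bv/\h$ and $\g^2/\h\le2\G^2/\h+2\bxi^2$, we find $\av[\h]\le5+32\alpha$. By the Cauchy--Schwarz inequality,
\[
A\le\sqrt{\av[\G^2/\h]\,\av[\h]}\le\sqrt{8\alpha(5+32\alpha)}\le7\sqrt\alpha+16\alpha.\qedhere
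\]
\end{proof}

\section*{Conclusion}

Under the settings of \citet{ldl}, the gradient drifts by at most a constant multiple of the noise level within the memory of AdamW. The denominator can therefore be compared directly with the current gradient, and the $\ell_1$ rate for AdamW and NAdamW follows from one linear inequality. The proof still uses the choice $\varepsilon=\hat\sigma^2/d$ and the upper bound on $\lambda$. It does not address their questions of whether these two conditions can be relaxed.

\end{document}
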